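\documentclass{article}
\usepackage[margin=1.125in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\W}{\bm{W}}
\newcommand{\GG}{\bm{G}}
\newcommand{\UU}{\bm{U}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\e}{\bm{e}}
\newcommand{\p}{\bm{p}}
\newcommand{\w}{\bm{w}}
\newcommand{\vv}{\bm{v}}
\DeclareMathOperator{\Obs}{Obs}
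\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\tr}{tr}

\title{The Number of Measurements Needed for Efficient Recovery\\ of Low CP-rank Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor of order $d$, side length $n$ and CP-rank $r$ is determined by about $rn$ Gaussian linear measurements, yet all known polynomial-time methods use many more. The existing evidence that this is unavoidable concerns noisy measurements or restricted classes of algorithms. In this paper we treat measurements whose only error is rounding, and arbitrary polynomial-time decoders. Assuming the standard hardness conjecture for tensor PCA, we show that the number of Gaussian measurements required is $rn^{d/2}$, up to a factor $n^{o(1)}$. This holds for every polynomially growing rank up to $n^{d/2}$, when the measurements are given to $n^{o(1)}$ bits. Below this number no efficient decoder even correlates with the tensor. We also show that no other choice of linear measurements, adaptive or not, succeeds with $r^{2-\varepsilon}$ of them. Thus efficient compressive sensing ends at rank $n^{d/2}$, although compression remains possible in principle up to rank about $n^{d-1}$. The proof replaces Gaussian noise, one scale at a time, by rank-one terms that no efficient test can tell from it.
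\end{abstract}

\section{Introduction}

Compressive sensing \cite{CRT,Donoho} rests on two facts. A structured object is determined by a number of linear measurements close to its number of parameters, and it can be computed efficiently from about that many. Low-rank matrices are a standard example. An $n\times n$ matrix $\X$ of rank $r$ can be recovered from $\y=\A(\X)\in\R^m$ when $\A$ is Gaussian and $m$ is of order $rn$. One may use nuclear norm minimization \cite{RFP,CP}, or Iterative Hard Thresholding (IHT) \cite{BD,JMD}, whose update is
\begin{equation}\label{eq:IHT}
\X^{j+1}=\mathcal{H}_r\bigl(\X^j+\A^*(\y-\A(\X^j))\bigr).
\end{equation}
Here $\mathcal{H}_r$ returns a best rank-$r$ approximation. Both methods succeed as soon as $\A$ has the restricted isometry property
\begin{equation}\label{eq:RIP}
(1-\delta)\|\X\|_F^2\le\|\A(\X)\|_2^2\le(1+\delta)\|\X\|_F^2
\end{equation}
on matrices of rank $O(r)$, with a small constant $\delta$.

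\subsection{Efficient tensor recovery}

Fix an order $d\ge3$. We consider tensors in $\R^{n\times\dots\times n}$, and identify this space with $\R^N$, where $N=n^d$. A tensor has CP-rank at most $r$ if it can be written as
\begin{equation}\label{eq:CP}
\X=\sum_{i=1}^r\x_{i1}\otimes\dots\otimes\x_{id},\qquad \x_{ij}\in\R^n .
\end{equation}
A \emph{Gaussian map} $\A:\R^N\to\R^m$ is a matrix with independent $\mathcal N(0,1/m)$ entries.

Rauhut, Schneider and Stojanac \cite{RSS} extended \eqref{eq:IHT} to the Tucker and hierarchical formats, under a hypothesis on the thresholding step. Grotheer, Li, Ma, Needell and Qin \cite{GLMNQ} sought a guarantee for CP-rank that is free of such a hypothesis. They introduced the set $S_{r,R}$ of unit-norm tensors \eqref{eq:CP} with $\|\x_{ij}\|_2\le R$. They call \eqref{eq:RIP} on this set the tensor restricted isometry property (TRIP), and they proved the following.

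\begin{theorem}[{\cite[Theorem 2.5]{GLMNQ}}]\label{thm:trip}
Let $R\ge1$. A Gaussian map satisfies \eqref{eq:RIP} on $S_{r,R}$ with probability at least $1-\varepsilon$, provided that
$m\ge C\delta^{-2}\max\{\log(1/\varepsilon),\,rdn\log(drR^d)\}$.
\end{theorem}

See \cite{IFL,ZK} for related bounds. So about $rn$ measurements contain enough information. To extract it, the authors of \cite{GLMNQ} run \eqref{eq:IHT} with the approximation algorithm of Song, Woodruff and Zhong \cite{SWZ}, allowing noise of size about $2^{-n^\alpha}$. Their convergence theorem needs $\delta\le 2^{-n^\alpha}$, for which the bound in Theorem~\ref{thm:trip} exceeds $N$. This leaves open how many measurements an efficient method really needs when the noise is exponentially small.

For even $d$, unfolding $\X$ into a square matrix shows that $O(rn^{d/2})$ measurements suffice \cite{MHWG}. Several results suggest that the exponent $d/2$ is necessary. Barak and Moitra \cite{BM} relate noisy tensor completion to the refutation of random formulas. For noisy Gaussian measurements of a rank-one tensor, there are lower bounds against low-degree polynomials \cite{LZ} and statistical queries \cite{DKLZ}. Wein \cite{Wein} shows that low-degree polynomials cannot find the components of a fully observed random tensor of rank above $n^{d/2}$. De and Kunisky \cite{DK} study low-degree barriers in central limit theorems for tensors.

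These results do not settle the question above. A lower bound that relies on noise does not apply to a decoder that tolerates almost none. Lower bounds for restricted classes of algorithms can also be misleading when noise is absent \cite{ZSWB}.

\subsection{Contributions and Organization}

We answer the question under a single assumption, the conjectured hardness of tensor PCA (Conjecture~\ref{conj}). Suppose that the measurements are accurate to $b$ bits, and that $n^\varepsilon\le r/b\le n^{d/2}$. We show that no polynomial-time decoder achieves nonvanishing correlation with every rank-$r$ tensor with bounded factors, if
\begin{align*}
m&\le (r/b)\,n^{d/2-\varepsilon} &&\text{and the map is Gaussian (Theorem~\ref{thm:gauss}), or}\\
m&\le (r/b)^{2-\varepsilon} &&\text{and the measurements are arbitrary, even adaptive (Theorem~\ref{thm:any}).}
\end{align*}
For $b=n^{o(1)}$, the first bound has the optimal exponent in both $r$ and $n$. The second identifies $n^{d/2}$ as the rank beyond which no measurement scheme gives efficient compression. It also follows that the TRIP with $\delta=n^{-(d-2)/4+\varepsilon}$ does not suffice for IHT or for any other efficient method (Corollary~\ref{cor:trip}).

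The proof has two parts. The first shows that if one weak rank-one term can be hidden in noise, then the noise itself can be traded for rank-one terms, until only an exponentially small amount remains. The second shows that Gaussian measurements hide one such term. For this we do not simulate the measurements in total variation. By symmetry they are described by three numbers, and it is enough to hit the right values with inverse polynomial probability.

Several ingredients come from earlier work. Removing the low-degree part of a test and then applying a noise operator is the idea of Nagda and Raghavendra \cite{NR}, who used it for planted clique. See \cite{HS,NW} for other amplification results. Priors with matching moments are classical in minimax theory \cite{LNS}, and exchanging summands one at a time is Lindeberg's method. Brennan and Bresler \cite{BB} turned positive spikes into negative ones in order to reach regression problems. We meet the same obstacle and handle it by a different construction.

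Section~\ref{sec:main} contains the replacement of noise by rank. Section~\ref{sec:hide} verifies its hypothesis, and Section~\ref{sec:lower} derives the lower bounds. Section~\ref{sec:upper} gives matching upper bounds, which follow from known techniques. Section~\ref{sec:conclude} discusses what remains open.

\section{Main Results for Efficient CP-rank Recovery}\label{sec:main}

We work with the set $S_{r,R}$, except that the decoder is not told the exact norm of the tensor:
\begin{equation}\label{eq:B}
B_{r,R}:=\Bigl\{\X=\sum_{i=1}^r\x_{i1}\otimes\dots\otimes\x_{id}\;:\;\tfrac12\le\|\X\|_F\le2,\ \ \|\x_{ij}\|_2\le R\Bigr\}.
\end{equation}
Our lower bounds hold for all $R\ge r^{-1/(2d)}$. This value is the size of the factors in a unit-norm sum of $r$ orthogonal terms of equal size.

All parameters are functions of $n$, and $n$ is taken large. Integer parameters are at most $n^{O(1)}$, while $d$ and exponents such as $\varepsilon$ are constants. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$. The letter $\GG$ denotes an array of independent standard Gaussians. We write $\UU=\bm u_1\otimes\dots\otimes\bm u_d$, where the $\bm u_j$ are independent uniform unit vectors. As a vector in $\R^N$, $\UU$ has a symmetric law and $\E\,\UU\UU^\top=I/N$.

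An \emph{efficient} algorithm takes $n^{O(1)}$ steps and may use $n^{O(1)}$ numbers of advice that depend only on $n$. A step is an arithmetic operation, a comparison, a square root, a singular value decomposition, or the draw of a Gaussian or uniform variable. As is customary for reductions between Gaussian problems, these steps are exact. A \emph{test} is an algorithm that accepts or rejects, and we identify it with its acceptance probability. Two random objects are \emph{indistinguishable} if every efficient test accepts them with probabilities that differ negligibly. Our assumption, in this model, is the following.

\begin{conjecture}[Tensor PCA]\label{conj}
Let $K\ge3$ and $\eta>0$, and let $\vv$ be a uniform unit vector in $\R^n$. No efficient test distinguishes $\GG$ from $\GG+n^{K/4-\eta}\vv^{\otimes K}$ with both error probabilities tending to zero along an infinite sequence of $n$.
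\end{conjecture}

The model is due to Montanari and Richard \cite{MR}. The conjectured threshold matches the known algorithms and sum-of-squares lower bounds \cite{HSS,HKPRSS}. It is also supported by reductions from hypergraph planted clique \cite{ZX,BB} and from noisy XOR \cite{BH}. We use only the case $K=3d$.

We first isolate the property of the measurements that we need. For a random tensor $\W$, let
\[
\Obs_m(\W):=(E,P_E\W),
\]
where $E$ is an independent, uniformly random $m$-dimensional subspace of $\R^N$, presented by its orthogonal projection $P_E$. The case $m=N$ is full observation. For $|\rho|\le1$ put
\[
\W_\rho:=\sqrt{1-\rho^2}\,\GG+\rho\sqrt N\,\UU .
\]

\begin{definition}\label{def:hide}
We say that $m$ measurements \emph{hide a spike of strength} $\rho\in(0,1]$ if every efficient test that accepts $\Obs_m(\W_0)$ with negligible probability also accepts $\Obs_m(\W_\rho)$ with negligible probability.
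\end{definition}

This is a computational form of contiguity, in the spirit of \cite{Li}. It does not say that the two observations are indistinguishable. We obtain indistinguishability by drawing the strength from two laws that agree in many moments but carry very different energy.

\begin{lemma}\label{lem:moments}
Let $D=\lceil\sqrt{\log n}\,\rceil$, so that $D^D=n^{o(1)}$. There are random variables $\xi^+,\xi^-\in[0,D^D]$, each taking at most $D+1$ values, such that
\[
\E\xi^+=\tfrac12+O(1/D),\qquad \E\xi^-=O(1/D),\qquad \E(\xi^+)^j=\E(\xi^-)^j\quad(2\le j\le D).
\]
\end{lemma}

\begin{proof}
For $0\le l<D$ let $z_l=D^l$ and $\omega_l=\prod_{i\ne l}z_i/(z_i-z_l)$. Lagrange interpolation at zero gives $\sum_l\omega_lz_l^{j-1}=0$ for $2\le j\le D$. Moreover,
\[
\omega_0=\prod_{i=1}^{D-1}(1-D^{-i})^{-1}=1+O(1/D),\qquad
|\omega_l|\le\omega_0\prod_{i=1}^{l}(D^i-1)^{-1}.
\]
Hence $\sum_{l\ge1}|\omega_l|=O(1/D)$. Let $\xi^\pm$ equal $z_l$ with probability $\max(\pm\omega_l,0)/(2z_l)$, and zero with the remaining probability. Then $\E(\xi^\pm)^j=\frac12\sum_l\max(\pm\omega_l,0)z_l^{j-1}$ for $j\ge1$, and all three claims follow.
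\end{proof}

\begin{lemma}\label{lem:swap}
Suppose that $m$ measurements hide a spike of strength $\rho_0$. Let $\varepsilon>0$ and $0\le\kappa\le\rho_0^2n^{-\varepsilon}$. Then $\Obs_m(\W_{\sqrt{\kappa\xi^+}})$ and $\Obs_m(\W_{\sqrt{\kappa\xi^-}})$ are indistinguishable.
\end{lemma}

\begin{proof}
Let $\Phi$ be an efficient test, and put
\[
h(\rho)=\E\,\Phi(\Obs_m(\W_\rho)),\qquad J(\kappa)=\E h(\sqrt{\kappa\xi^+})-\E h(\sqrt{\kappa\xi^-}).
\]
The function $h$ is even. We must show that $J(\kappa)$ is negligible.

We first claim that
\begin{equation}\label{eq:taylor}
|h(\rho)-h(0)|\le CN^3|\rho|^3\qquad(|\rho|\le1/2).
\end{equation}
Let $f_\rho(\w)$ be the density of $\W_\rho$ given $\UU$. Its first two derivatives in $\rho$, at $\rho=0$, are
\[
\sqrt N\langle\w,\UU\rangle f_0(\w)\qquad\text{and}\qquad\bigl(N\langle\w,\UU\rangle^2-\|\w\|_2^2\bigr)f_0(\w).
\]
Both have mean zero over $\UU$, so $h'(0)=h''(0)=0$. For $|\rho|\le1/2$, the first three derivatives of $\log f_\rho(\w)$ are $O(N+\|\w\|_2^2)$. Therefore $\int|\partial_\rho^3f_\rho|=O(N^3)$, which gives \eqref{eq:taylor}.

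Next, fix a constant $B>0$ and let $\tau=n^{-B}$. Write
\[
\tau J(\kappa)-J(\tau\kappa)=\sum_lc_l\,h(\rho_l).
\]
Here $\sum_l|c_l|\le4$ and $t_l:=\rho_l/\rho_0\le n^{-\varepsilon/3}$. By Lemma~\ref{lem:moments},
\begin{equation}\label{eq:vanish}
\sum_lc_l\rho_l^{2j}=\kappa^j(\tau-\tau^j)\bigl(\E(\xi^+)^j-\E(\xi^-)^j\bigr)=0\qquad(0\le j\le D).
\end{equation}
For $j=1$ it is the factor $\tau-\tau^j$ that vanishes. Define
\[
(T_t\Phi)(E,\p)=\E_{\GG}\,\Phi\bigl(E,\;t\p+\sqrt{1-t^2}\,P_E\GG\bigr),\qquad
F=\frac12\sum_lc_l\,(T_{t_l}\Phi+T_{-t_l}\Phi).
\]
Then $|F|\le4$. The mean of $T_t\Phi$ on $\Obs_m(\W_{\rho_0})$ is $h(t\rho_0)$, so
\begin{equation}\label{eq:mean}
\E F(\Obs_m(\W_{\rho_0}))=\sum_lc_l\,h(\rho_l).
\end{equation}
Under $\Obs_m(\W_0)$, and given $E$, the vector $\p$ is standard Gaussian in $E$. The operator $T_t$ multiplies the Hermite component of degree $i$ by $t^i$. By \eqref{eq:vanish}, $F$ has no component of degree at most $2D$. Each of its other components is that of $\Phi$ times a number of size at most $4n^{-2\varepsilon D/3}$. Thus
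\begin{equation}\label{eq:null}
\E F(\Obs_m(\W_0))^2\le16\,n^{-4\varepsilon D/3},
\end{equation}
which is negligible because $D\to\infty$.

Suppose that \eqref{eq:mean} has absolute value at least $\delta=n^{-A}$ for infinitely many $n$. By Hoeffding's inequality, $\lceil n\delta^{-2}\rceil$ runs of $\Phi$ estimate $F(E,\p)$ to within $\delta/8$, except with probability $e^{-\Omega(n)}$. Consider the test that accepts when this estimate has absolute value at least $\delta/4$. By \eqref{eq:null} and Markov's inequality, it accepts $\Obs_m(\W_0)$ with negligible probability. On $\Obs_m(\W_{\rho_0})$ we have $|F|\ge\delta/2$ with probability at least $\delta/8$ for infinitely many $n$, so the acceptance probability is not negligible. This contradicts the hypothesis.

Hence $\tau J(\kappa)-J(\tau\kappa)$ is negligible. By \eqref{eq:taylor}, $|J(\tau\kappa)|=O(N^3\tau^{3/2})$. Dividing by $\tau$ gives $|J(\kappa)|=O(N^3n^{-B/2})$. Since $B$ was arbitrary, the lemma follows.
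\end{proof}

We can now prove the main reduction. It produces a low-rank tensor whose measurements, with exponentially small noise, look like those of a tensor that is almost entirely noise.

\begin{theorem}[Replacing noise by rank]\label{thm:main}
Suppose that $m$ measurements hide a spike of strength $\rho_0$. Let $\varepsilon>0$, and let $k\ge n^\varepsilon/\rho_0^2$, $L\ge\log n$ and $r\ge4kL$ be integers. Then there are random tensors $\X,\X'$ and random numbers $\sigma,\sigma'\in[0,1]$, independent of $\GG$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item With probability $1-o(1)$, we have $\X\in B_{r,r^{-1/(2d)}}$ and $\sigma\le2^{1-L}$.
\item $\E\|\X'\|_F^2=o(1)$.
\item The observations $\Obs_m(\X+\sigma\GG/\sqrt N)$ and $\Obs_m(\X'+\sigma'\GG/\sqrt N)$ are indistinguishable.
\end{enumerate}
\end{theorem}

\begin{proof}
We use $L$ scales with $k$ slots each. Slot $(s,i)$ holds an independent copy $\UU_{si}$ of $\UU$ and a variable $\xi_{si}$, which is a fresh copy of either $\xi^+$ or $\xi^-$. Put
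\[
\theta_{si}^2=\frac{16\,\xi_{si}}{4^sk},\qquad v_s=1-\sum_{s'\le s}\sum_{i=1}^k\theta_{s'i}^2,\qquad v_0=1,
\]
with $\theta_{si}\ge0$. Each rule for choosing between $\xi^+$ and $\xi^-$ defines a random tensor
\begin{equation}\label{eq:hybrid}
\sum_{s,i}\theta_{si}\UU_{si}+\sqrt{\max(v_L,0)}\;\GG/\sqrt N .
\end{equation}

If every slot uses $\xi^-$, we write \eqref{eq:hybrid} as $\X'+\sigma'\GG/\sqrt N$. Then $\E\|\X'\|_F^2=\sum_{s,i}\E\theta_{si}^2=O(1/D)$, which is (b).

To define $\X$ and $\sigma$, we fill the scales in order. If $v_{s-1}\in[4^{1-s},2\cdot4^{1-s}]$, set
\[
k_s=\Bigl\lfloor\frac k8\Bigl(4^sv_{s-1}-\frac32\Bigr)\Bigr\rfloor\in[0,k].
\]
Otherwise set $k_s=0$. The first $k_s$ slots of scale $s$ use $\xi^+$, and the others use $\xi^-$. For this rule we write \eqref{eq:hybrid} as $\X+\sigma\GG/\sqrt N$.

Suppose that $k'$ slots of scale $s$ use $\xi^+$, where $k'$ is determined by the earlier scales. We have $k\ge n^\varepsilon$ and $\xi^\pm\le n^{o(1)}$. Hoeffding's inequality therefore gives
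\begin{equation}\label{eq:energy}
4^s\sum_i\theta_{si}^2=8k'/k+O(1/D),
\end{equation}
except with probability $e^{-n^{\Omega(1)}}$. By induction, $4^sv_s=3/2+O(1/D)$ for all $1\le s\le L$, except with negligible probability. The errors do not accumulate, because $k_s$ is chosen using the actual value of $v_{s-1}$. In particular, $\sigma\le2^{1-L}$ and $1-o(1)\le\sum\theta_{si}^2\le1$.

Given such weights, $\|\X\|_F^2$ has mean $\sum\theta_{si}^2$ and variance at most $2/N$. So $\|\X\|_F\to1$ in probability. Now split each term $\theta_{si}\UU_{si}$ into $\lceil\theta_{si}\sqrt r\,\rceil$ equal terms. Each of these has norm at most $r^{-1/2}$, and so has factors of norm at most $r^{-1/(2d)}$. Their number is at most $kL+\sqrt{rkL}\le r$. This proves (a).

For (c), order the slots lexicographically. In hybrid $j$, the first $j$ slots follow the rule for $\X$ and all later slots use $\xi^-$. Hybrids $kL$ and $0$ are the two tensors in (c). We compare hybrids $j-1$ and $j$, where the $j$th slot is $(s,i)$.

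The other slots have the same joint law in both hybrids, and we condition on them. The later slots are independent of the first $j$. So the conditional law of $\xi_{si}$ is that of $\xi^-$ in hybrid $j-1$. In hybrid $j$ it is that of $\xi^+$ if $i\le k_s$. If $i>k_s$, the two conditional laws agree and there is nothing to prove.

Let $\X_0$ be the sum of the terms in the other slots, and let $v$ be one minus the sum of their squared weights. Apply \eqref{eq:energy} in hybrid $j$, with $k'\le k_s$ at scale $s$ and $k'=0$ at all later scales. Except with negligible probability,
\[
v\ge v_{s-1}-4^{-s}\bigl(8k_s/k+O(1/D)\bigr)\ge4^{-s}\bigl(3/2-O(1/D)\bigr)\ge4^{-s}.
\]
When $v\ge4^{-s}$, the tensor \eqref{eq:hybrid} equals
\[
\X_0+\sqrt{v/N}\;\W_{\sqrt{\kappa\xi_{si}}},\qquad\text{where}\quad
\kappa=\frac{16}{4^skv}\le\frac{16}k\le\rho_0^2n^{-\varepsilon/2}.
\]
The map $(E,\p)\mapsto(E,P_E\X_0+\sqrt{v/N}\,\p)$ is efficient when $\X_0$ and $v$ are given as advice. By Lemma~\ref{lem:swap}, a given efficient test has negligible conditional advantage. This bound is uniform in $j$, $\X_0$ and $v$, since for each $n$ we may take a nearly worst choice as the advice. Summing over the $kL$ hybrids proves (c).
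\end{proof}

Each bit of accuracy thus costs about $\rho_0^{-2}$ in rank. It remains to find how strong a spike can be hidden by $m$ measurements.

\subsection{Measurement maps that hide a spike}\label{sec:hide}

We first put Conjecture~\ref{conj} in the one-sided form of Definition~\ref{def:hide}. We use a case of Borell's reverse hypercontractive inequality \cite{Borell,MORSS}. If $\GG$ and $\GG'$ are standard Gaussian vectors with correlation $1/2$, then for all nonnegative $f$ and $g$,
\begin{equation}\label{eq:borell}
\E\,g(\GG)f(\GG')\ge\bigl(\E\sqrt{g(\GG)}\bigr)^2\bigl(\E\sqrt{f(\GG)}\bigr)^2 .
\end{equation}

\begin{lemma}\label{lem:amplify}
Assume Conjecture~\ref{conj}, and let $\Lambda=n^{K/4-\eta}$ with $\eta>0$. Every efficient test that accepts $\GG$ with negligible probability also accepts $\GG+\Lambda\vv^{\otimes K}$ with negligible probability.
\end{lemma}

\begin{proof}
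Suppose that $\Psi$ accepts $\GG$ with negligible probability, and accepts the spiked tensor with probability at least $\delta=n^{-A}$ for infinitely many $n$. By first applying one random rotation to all modes, we may assume that the latter holds for each fixed $\vv$.

An instance of strength $n^{K/4-\eta/2}$ can be turned into an instance $\Y$ of strength $2\Lambda$ by adding noise and rescaling. Run $\Psi$ on $(\Y+\sqrt3\,\GG_i)/2$ for $\lceil n^2\delta^{-2}\rceil$ independent $\GG_i$, and accept if some run accepts. If $\Y=\GG$, we accept with negligible probability.

Now let $\Y=\GG+2\Lambda\vv^{\otimes K}$, and put $f=\Psi(\,\cdot+\Lambda\vv^{\otimes K})$. Given $\GG$, each run accepts with probability $q(\GG)=\E[f((\GG+\sqrt3\,\GG_1)/2)\mid\GG]$. Let $g$ be the indicator of $\{q<\delta^2/n\}$, and let $\beta=\E g$. Since $\sqrt f\ge f$, inequality \eqref{eq:borell} gives $\beta\delta^2/n\ge\beta^2\delta^2$, so $\beta\le1/n$. We therefore reject with probability at most $1/n+e^{-n}$. This contradicts the conjecture.
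\end{proof}

\begin{theorem}\label{thm:hide}
Assume Conjecture~\ref{conj}, and let $\varepsilon>0$. Suppose that $n\le m\le Nn^{-\varepsilon}$ or that $m=N$. Then $m$ measurements hide a spike of strength $\rho$ whenever
\[
\rho\le n^{-\varepsilon}\qquad\text{and}\qquad m\rho^2\le n^{d/2-\varepsilon}.
\]
\end{theorem}

\begin{proof}
We may assume $\varepsilon\le1/4$. We treat $m<N$ first. Suppose that an efficient test $\Psi$ accepts $\Obs_m(\W_0)$ with negligible probability, and accepts $\Obs_m(\W_\rho)$ with probability at least $n^{-A}$ for infinitely many $n$. By first applying independent random rotations to the $d$ modes, we may assume that the latter holds given $\UU=\x$, for every unit rank-one tensor $\x$. We will use $\Psi$ to contradict Lemma~\ref{lem:amplify} for $K=3d$. Fix $\x=\vv^{\otimes d}$. All bounds below are uniform in $\vv$.

\medskip\noindent\emph{Step 1: three invariants.}
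For a pair $(E,\p)$ with $0\ne\p\in E$, let $\e=\p/\|\p\|_2$ and $F=E\cap\e^\perp$. Define
\[
\ell=\|\p\|_2,\qquad a=\langle\e,\x\rangle,\qquad c=\|P_F\x\|_2 .
\]
Any two pairs with the same $(\ell,a,c)$ are related by an orthogonal map of $\R^N$ that fixes $\x$. Indeed, the components of $\x$ in $\R\e\oplus F\oplus E^\perp$ have the same lengths for both pairs, so they can be matched. Averaging $\Psi$ over all orthogonal maps that fix $\x$ therefore gives a function $\psi(\ell,a,c)\in[0,1]$. Under any law that is invariant under these maps, $\Psi$ accepts with probability $\E\psi(\ell,a,c)$.

\medskip\noindent\emph{Step 2: $\psi$ is not small on a box.}
Consider $\Obs_m(\W_\rho)$ given $\UU=\x$, which has such an invariant law. Let $s=\|P_E\x\|_2$. Let $p_1$ be the coordinate of $\p$ along $P_E\x$, and let $p_2$ be the norm of the remaining part of $\p$. Then $s^2$ has the law $\mathrm{Beta}(m/2,(N-m)/2)$. Given $s$, the variables $p_1$ and $p_2$ are independent, with
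\[
p_1\sim\mathcal N(\rho\sqrt N s,\,1-\rho^2),\qquad p_2\sim\sqrt{1-\rho^2}\,\chi_{m-1}.
\]
If $\varphi$ is the angle between $\p$ and $P_E\x$, then
\begin{equation}\label{eq:polar}
(p_1,p_2)=\ell(\cos\varphi,\sin\varphi),\qquad(a,c)=s(\cos\varphi,\sin\varphi).
\end{equation}
By concentration of measure, with probability at least $1-n^{-A}/2$ the numbers $\sqrt Ns$, $p_1$ and $p_2$ lie within $O(\sqrt{\log n})$ of $\sqrt m$, $\rho\sqrt m$ and $\sqrt{(1-\rho^2)m}$, respectively. By \eqref{eq:polar} and the bounds on $\rho$ and $m$, the point $(\ell,a,c)$ then lies in the box $\mathcal D$ defined by
\begin{equation}\label{eq:box}
|\ell-\sqrt m|\le C_A\sqrt{\log n},\qquad|a|\le a_0:=3N^{-1/4}n^{-\varepsilon/2},\qquad|Nc^2/m-1|\le n^{-\varepsilon}.
\end{equation}
The density of $(s,p_1,p_2)$ is $O(N)$. By \eqref{eq:polar}, $ds\,dp_1\,dp_2=(\ell/s)\,d\ell\,da\,dc$, and $\ell/s\le\ell/c=O(\sqrt N)$ on $\mathcal D$. So the density of $(\ell,a,c)$ is at most $n^{O(1)}$ on $\mathcal D$. It follows that, for infinitely many $n$,
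\begin{equation}\label{eq:integral}
\int_{\mathcal D}\psi\;d\ell\,da\,dc\ge n^{-O(1)}.
\end{equation}

\medskip\noindent\emph{Step 3: the reduction.}
Let $\Lambda=N^{3/4}n^{-\varepsilon/4}$. The input is a tensor of order $3d$, equal to $\GG$ or to $\GG+\Lambda\x^{\otimes3}$. View it as an $N\times N^2$ matrix. Multiply it on the right by a fixed orthogonal matrix whose first column is $\mathrm{vec}(I_N)/\sqrt N$. Call the result $[\w\ \Z]$, where $\Z$ has $M=N^2-1$ columns. In the spiked case,
\[
\w=\bm g+(\Lambda/\sqrt N)\,\x,\qquad\Z=\GG'+\Lambda\,\x\z^\top,\qquad\|\z\|_2^2=1-1/N,
\]
where $\bm g$ and $\GG'$ are independent and standard Gaussian. We build a pair $(E,\p)$ as follows.
\begin{enumerate}[label=(\roman*)]
\item Choose $\e$ uniformly from the unit circle in the plane spanned by $\w$ and a fresh Gaussian vector. Let $V=\e^\perp$ and $N_1=N-1$.
\item Let $H_j\subset V$ be the span of the top $j$ left singular vectors of $P_V\Z$. Choose $j$ uniformly from $\{m,\dots,N_1-m\}$.
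\item Choose uniform orthonormal $(m-1)$-frames $Q_1$ in $H_j$ and $Q_0$ in $V\cap H_j^\perp$. Choose $\phi$ uniformly from $[0,\pi/2]$. Let $F$ be the range of $Q_0\cos\phi+Q_1\sin\phi$.
\item Draw $\ell\sim\chi_m$, and output $E=\R\e\oplus F$ and $\p=\ell\e$.
\end{enumerate}
We then run $\Psi$ on $(E,\p)$.

The construction commutes, in law, with left multiplication of $[\w\ \Z]$ by an orthogonal matrix. If there is no spike, the law of $(\e,F)$ is therefore invariant under all orthogonal maps. The output then has exactly the law of $\Obs_m(\W_0)$, and we accept with negligible probability. If there is a spike, the law of the output is invariant under the maps that fix $\x$, and we accept with probability $\E\psi(\ell,a,c)$.

\medskip\noindent\emph{Step 4: the reduction covers the box.}
We show that, in the spiked case, the law of $(\ell,a,c)$ is at least $n^{-O(1)}$ times Lebesgue measure on $\mathcal D$. Together with \eqref{eq:integral}, this contradicts Lemma~\ref{lem:amplify}.

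The variable $\ell$ is independent of $(a,c)$. Its density is at least $n^{-O(1)}$ on its interval in \eqref{eq:box}.

With probability $1-o(1)$ we have $\langle\w,\x\rangle/\|\w\|_2\ge\Lambda/(2N)>a_0$. Given the plane in (i), the variable $a$ is then a number in $(a_0,1]$ times the cosine of a uniform angle. So $a$ has density at least $1/(2\pi)$ on $[-a_0,a_0]$.

Now condition on any $\e$ with $|a|\le a_0$. The matrix $\Z$ is independent of $\e$. Let $\x'=P_V\x$ and $\bm u=\x'/\|\x'\|_2$, and note that $\|\x'\|_2^2\ge1-N^{-1/2}$. With $\GG''=P_V\GG'$ and $\bm g'=\GG''\z$, consider the operator on $V$ given by
\[
\Gamma=(P_V\Z)(P_V\Z)^\top-MI=\bigl(\GG''(\GG'')^\top-MI\bigr)+\Lambda\bigl(\x'(\bm g')^\top+\bm g'(\x')^\top\bigr)+\Lambda^2\|\z\|_2^2\,\x'(\x')^\top .
\]
The first summand has norm $O(\sqrt{NM})$ with probability $1-o(1)$ \cite[Theorem 4.6.1]{Vershynin}. Its quadratic form at $\bm u$ and its trace have mean zero, and standard deviations $O(N)$ and $O(N^{3/2})$. The second summand has norm $O(\Lambda\sqrt N)=o(\Lambda^2)$ with probability $1-o(1)$. Hence, with probability $1-o(1)$,
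\[
\|\Gamma\|_{2\to2}=O(N^{3/2}),\qquad\bm u^\top\Gamma\bm u-\tr\Gamma/N_1\ge\Lambda^2/2 .
\]
Let $\lambda_1\ge\dots\ge\lambda_{N_1}$ be the eigenvalues of $\Gamma$, and put $\Delta_j=\|P_{H_j}\bm u\|_2^2-j/N_1$. Summation by parts gives
\[
\bm u^\top\Gamma\bm u-\tr\Gamma/N_1=\sum_{j<N_1}(\lambda_j-\lambda_{j+1})\Delta_j .
\]
Since $\Lambda^2/N^{3/2}=n^{-\varepsilon/2}$, some $j$ has $\Delta_j\ge2\gamma$, where $\gamma=n^{-3\varepsilon/4}$. We have $m/N_1\le\gamma$, so this $j$ is at most $N_1-m$. If it is less than $m$, then $\Delta_m\ge\gamma$. In either case some $j$ allowed in (ii) has $\Delta_j\ge\gamma$, and it is chosen with probability at least $1/N$. For this $j$,
\[
\frac{\|P_{H_j}\bm u\|_2^2}{j}\ge\frac{1+\gamma}{N_1},\qquad\frac{1-\|P_{H_j}\bm u\|_2^2}{N_1-j}\le\frac{1-\gamma}{N_1}.
\]
The squared length of the projection of a fixed vector onto a uniform $(m-1)$-dimensional subspace has relative variance $O(1/m)$. Since $m\gamma^2\to\infty$, with probability $1-o(1)$ we get
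\[
\|Q_1^\top\x\|_2^2\ge(1+\gamma/2)\,m/N,\qquad\|Q_0^\top\x\|_2^2\le(1-\gamma/2)\,m/N .
\]
The function $c(\phi)=\|Q_0^\top\x\cos\phi+Q_1^\top\x\sin\phi\|_2$ is $1$-Lipschitz. Since $\gamma/2>n^{-\varepsilon}$, its range contains the whole interval for $c$ in \eqref{eq:box}. So every Borel subset $S$ of that interval has a preimage of measure at least $|S|$. We conclude that $\Prob(c\in S\mid\e)\ge|S|/(2N)$. This completes the case $m<N$.

If $m=N$, then $s=1$ and the only invariants are $\ell$ and $a$. Step 2 holds with the Jacobian $\ell/\sqrt{1-a^2}$. In Steps 3 and 4 we take $E=\R^N$ and omit (ii), (iii) and the variable $c$.
\end{proof}

\subsection{Lower bounds on the number of measurements}\label{sec:lower}

Write $\corr(\hat\X,\X)=|\langle\hat\X,\X\rangle|/(\|\hat\X\|_F\|\X\|_F)$, with the value zero if $\hat\X=0$. The output $\hat\X$ of a decoder may have any rank. In the proofs we normalize it so that $\|\hat\X\|_F\in\{0,1\}$.

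\begin{theorem}[Gaussian measurements]\label{thm:gauss}
Assume Conjecture~\ref{conj}. Let $\varepsilon>0$ and $R\ge r^{-1/(2d)}$, and let $r,b,m$ be positive integers with
\[
n^\varepsilon\le r/b\le n^{d/2},\qquad m\le(r/b)\,n^{d/2-\varepsilon}.
\]
There is a random tensor $\X\in B_{r,R}$ with the following property. Let $\A$ be an independent Gaussian map with $m$ rows. Let $\y$ be $\A(\X)$ with each entry rounded to the nearest multiple of $2^{-b}$. Then every efficient decoder $\hat\X=\hat\X(\A,\y)$ satisfies $\corr(\hat\X,\X)\to0$ in probability.
\end{theorem}

\begin{proof}
Put
\[
L=b+\lceil3\log_2N\rceil,\qquad k=\lfloor r/(4L)\rfloor,\qquad\rho_0^2=n^{\varepsilon/4}/k,\qquad m'=m+n.
\]
Then $k\ge(r/b)n^{-o(1)}$ and $n\le m'\le2(r/b)n^{d/2-\varepsilon}\le2Nn^{-\varepsilon}$. Hence $\rho_0\le n^{-\varepsilon/4}$ and $m'\rho_0^2\le n^{d/2-\varepsilon/2}$. By Theorem~\ref{thm:hide}, $m'$ measurements hide a spike of strength $\rho_0$. Take $\X,\X',\sigma,\sigma'$ from Theorem~\ref{thm:main}. We prove the claim for this $\X$. Conditioning on the event $\X\in B_{r,R}$ then changes all probabilities by $o(1)$.

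Suppose that a decoder has $\Prob(\corr(\hat\X,\X)\ge\gamma)\ge\gamma$ for a constant $\gamma>0$ and infinitely many $n$. We build a test for $\Obs_{m'}(\W)=(E,P_E\W)$. Draw a standard Gaussian $m'\times N$ matrix $A_0$ and a uniform orthonormal basis $Q$ of $E$, and set $A=(A_0A_0^\top)^{1/2}Q^\top$. By the polar decomposition, $A$ is standard Gaussian and independent of $\W$. We can compute $A\W=AP_E\W$.

Let $\A$ consist of the first $m$ rows of $A$, divided by $\sqrt m$. Run the decoder on $\A$ and the rounding of $\A(\W)$. With the remaining $n$ rows $\bm a_i$, compute
\[
T=\frac1n\sum_{i>m}\langle\bm a_i,\hat\X\rangle\langle\bm a_i,\W\rangle,
\]
and accept if $|T|\ge\gamma/4$. Given $\hat\X$ and $\W$, the statistic $T$ has mean $\langle\hat\X,\W\rangle$ and variance at most $2\|\W\|_F^2/n$.

First let $\W=\X+\sigma\GG/\sqrt N$. With probability $1-o(1)$, $\|\A(\W-\X)\|_2\le\tau:=n2^{-L}$. Given $\X\in B_{r,R}$, each entry of $\A(\X)$ is Gaussian with density $O(\sqrt m)$. So the probability that some entry is within $\tau$ of a rounding boundary is $O(m\tau(2^b+\sqrt m))=o(1)$. The decoder thus receives exactly $\y$ with probability $1-o(1)$. For infinitely many $n$, the test accepts with probability at least $\gamma-o(1)$.

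Now let $\W=\X'+\sigma'\GG/\sqrt N$. The output $\hat\X$ depends on $\GG$ only through its projection onto the row space of $\A$. That projection has expected squared norm $m$, and the rest of $\GG$ is independent of it. Hence
\begin{equation}\label{eq:blind}
\E\langle\hat\X,\GG\rangle^2\le m+1=o(N).
\end{equation}
Since $\E\|\X'\|_F^2=o(1)$, we get $\langle\hat\X,\W\rangle\to0$ in probability. So the test accepts with probability $o(1)$. This contradicts Theorem~\ref{thm:main}(c).
\end{proof}

The case $m=N$ of Theorem~\ref{thm:hide} gives a bound for all measurement schemes at once. A fixed map, however it was found, is covered because it can be supplied as advice.

\begin{theorem}[Arbitrary measurements]\label{thm:any}
Assume Conjecture~\ref{conj}. Let $0<\varepsilon<1$ and $R\ge r^{-1/(2d)}$, and let $r,b,m$ be positive integers with
\[
r/b\ge n^\varepsilon,\qquad m\le(r/b)^{2-\varepsilon},\qquad m=o(n^d).
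\]
There is a random pair $(\X,\Z)$, with $\X\in B_{r,R}$ and $\|\Z\|_F\le2^{-b}$, that has the following property. Suppose that an efficient algorithm adaptively chooses tensors $\bm A_1,\dots,\bm A_m$, receives the numbers $\langle\bm A_i,\X+\Z\rangle$, and outputs $\hat\X$. Then $\corr(\hat\X,\X)\to0$ in probability.
\end{theorem}

\begin{proof}
Let $n_1=\min\{n,\lfloor(r/b)^{(2-\varepsilon/2)/d}\rfloor\}$ and $\varepsilon_1=d\varepsilon/8$. Then
\[
n_1=n^{\Omega(1)},\qquad m=o(n_1^d),\qquad r/b\ge n_1^{d/2+\varepsilon_1}.
\]
We work in a corner block of side $n_1$. Efficiency in $n$ and in $n_1$ mean the same thing. Take $L$ and $k$ as in the previous proof, and let $\rho_0^2=n_1^{\varepsilon_1/4}/k$. Then $n_1^d\rho_0^2\le n_1^{d/2-\varepsilon_1/2}$. By Theorems~\ref{thm:hide} and~\ref{thm:main}, the fully observed tensors
\[
\X+\sigma n_1^{-d/2}\GG\qquad\text{and}\qquad\X'+\sigma'n_1^{-d/2}\GG
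\]
are indistinguishable. Put $\Z=\sigma n_1^{-d/2}\GG$. With probability $1-o(1)$ we have $\X\in B_{r,R}$ and $\|\Z\|_F\le2^{-b}$, and we may condition on this event at the end.

Suppose that $\Prob(\corr(\hat\X,\X)\ge\gamma)\ge\gamma$ along a subsequence, on which we may take $n_1$ to be strictly increasing. Given a tensor $\W$ on the block, answer the queries with $\langle\bm A_i,\W\rangle$, and accept if $|\langle\hat\X,\W\rangle|\ge\gamma/4$. The first tensor is accepted with probability at least $\gamma-o(1)$.

For the second, condition on $\X'$, $\sigma'$ and the randomness of the algorithm. Restrict the queries to the block and orthonormalize them as they arrive. Each query reveals at most one new coordinate of $\GG$, which is standard Gaussian given the past. The unrevealed part of $\GG$ remains standard Gaussian on the orthogonal complement. As in \eqref{eq:blind}, $\E\langle\hat\X,\GG\rangle^2\le m+1=o(n_1^d)$. So the second tensor is accepted with probability $o(1)$, a contradiction.
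\end{proof}

In particular, once $r\ge b\,n^{d/2+\varepsilon}$, no efficient scheme succeeds with $o(n^d)$ measurements. We also obtain a statement in the setting of \cite{GLMNQ}, with the noise bound used there.

\begin{corollary}\label{cor:trip}
Assume Conjecture~\ref{conj}. Let $0<\alpha<1/8$ and $n^{3\alpha}\le r\le n^{d/2}$. There is no efficient decoder that, given $\A$ and $\A(\X)+\z$, achieves $\|\hat\X-\X\|_F\le\frac12\|\X\|_F$ with probability at least $1/2$ whenever
\[
\X\in B_{r,1},\qquad\|\z\|_2\le\frac{2^{-n^\alpha}}{2\|\A\|_{2\to2}},
\]
and $\A$ satisfies the TRIP on $S_{3r,1}$ with $\delta=n^{-(d-2)/4+2\alpha}$.
\end{corollary}

\begin{proof}
Let $b=\lceil2n^\alpha\rceil$ and $m=\lfloor(r/b)n^{d/2-\alpha}\rfloor$. Then $\delta^2m=\Omega(rn^{1+2\alpha})$. By Theorem~\ref{thm:trip}, a Gaussian map has the stated TRIP with probability $1-o(1)$. Its norm is at most $N$ with probability $1-o(1)$. So the rounding error, whose norm is at most $\sqrt m\,2^{-b}$, is an admissible $\z$. The decoder would then contradict Theorem~\ref{thm:gauss} with $\varepsilon=\alpha$.
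\end{proof}

\section{Matching Recovery Results}\label{sec:upper}

We now check that Theorem~\ref{thm:gauss} has the right exponents. For even $d$, a tensor of CP-rank at most $r$ unfolds into an $n^{d/2}\times n^{d/2}$ matrix of rank at most $r$. So $O(rn^{d/2})$ Gaussian measurements allow efficient recovery with error $O(\|\z\|_2)$, for every $R$ \cite{CP,MHWG}. For general $d$ we use a semidefinite relaxation of the kind introduced in \cite{BM,HSS}, and include the short proof.

\begin{theorem}\label{thm:upper}
Let $\A$ be a Gaussian map with $m$ rows. There is a semidefinite program of polynomial size whose solution $\hat\X$, computed from $\y=\A(\X)+\z$, satisfies
\[
\E\sup_{\X\in B_{r,R},\ \z\in\R^m}\bigl(\|\hat\X-\X\|_F-2\|\z\|_2\bigr)\le C\,\frac{rR^d\,n^{d/4}(\log n)^{1/4}}{\sqrt m}.
\]
\end{theorem}

\begin{proof}
Let $p=n^{\lfloor d/2\rfloor}$ and $q=N/p^2\in\{1,n\}$. View tensors as $q\times p^2$ matrices, with columns indexed by pairs $(j,l)\in[p]^2$. Let $\mathcal K$ be the set of $\Y$ for which there are $S$ and $M$ with
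\[
\begin{pmatrix}S&\Y\\ \Y^\top&M\end{pmatrix}\succeq0,\qquad\tr S\le1,\qquad\tr M\le1,\qquad M_{jl,j'l'}=M_{jl',j'l}.
\]
This set is convex and symmetric, and it contains all unit rank-one tensors. So $B_{r,R}\subset rR^d\mathcal K$. Let $\hat\X$ minimize $\|\A(\Y)-\y\|_2$ over $\Y\in rR^d\mathcal K$. Then $\hat\X-\X\in2rR^d\mathcal K$ and $\|\A(\hat\X-\X)\|_2\le2\|\z\|_2$.

The matrix deviation inequality \cite[Theorem 9.1.1]{Vershynin} states that, for a bounded symmetric set $\mathcal T$,
\[
\E\sup_{\Y\in\mathcal T}\bigl|\|\A(\Y)\|_2-\|\Y\|_F\bigr|\le\frac C{\sqrt m}\,\E\sup_{\Y\in\mathcal T}\langle\GG,\Y\rangle .
\]
It therefore suffices to show that $\E\sup_{\Y\in\mathcal K}\langle\GG,\Y\rangle^2=O(n^{d/2}\sqrt{\log n})$.

Let $G_1,\dots,G_q\in\R^{p\times p}$ be the rows of $\GG$, and put $T_{jl,j'l'}=\sum_i(G_i)_{jl'}(G_i)_{j'l}$. For $\Y\in\mathcal K$, the Cauchy--Schwarz inequality and the symmetry of $M$ give
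\[
\langle\GG,\Y\rangle^2\le\tr S\cdot\tr(\GG M\GG^\top)\le\langle M,T\rangle\le\|T\|_{2\to2}.
\]
We have $\E T=qI$, and $T$ equals $\sum_iG_i\otimes G_i^\top$ up to a permutation of its columns. By Gaussian decoupling,
\[
\E\|T-qI\|_{2\to2}\le2\,\E\Bigl\|\sum_iG_i\otimes G_i'\Bigr\|_{2\to2},
\]
where the $G_i'$ are independent copies. Given the $G_i$, the last sum is a matrix Gaussian series. Its variance parameter is $\nu=p\max\{\|\sum_iG_iG_i^\top\|_{2\to2},\|\sum_iG_i^\top G_i\|_{2\to2}\}$, so its expected norm is at most $\sqrt{2\nu\log(2p^2)}$ \cite[Theorem 4.1.1]{Tropp}. Since $\E\nu=O(p^2q)=O(N)$, the claim follows.
\end{proof}

For $R=r^{-1/(2d)}$ we have $rR^d=\sqrt r$. Hence $m=\lceil rn^{d/2}\log n\rceil$ measurements, rounded to $O(\log n)$ bits, give vanishing error on all of $B_{r,R}$. By Theorem~\ref{thm:gauss}, if $n^\varepsilon\le r\le n^{d/2}$, then $rn^{d/2-\varepsilon}$ measurements rounded to $n^{o(1)}$ bits do not even give correlation. For $r\le n^{d/2-\varepsilon}$ the upper bound is $o(n^d)$. So the rank $n^{d/2}$ at which Theorem~\ref{thm:any} rules out all compression is sharp as well.

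\section{Conclusion}\label{sec:conclude}

Under the tensor PCA conjecture, efficient recovery of CP-rank $r$ tensors takes $rn^{d/2\pm o(1)}$ Gaussian measurements, although about $rn$ determine the tensor. Nearly exact measurements do not close this gap, and neither does a better thresholding operator. For ranks polynomially between $n$ and $n^{d-1}$, a gap remains for every choice of measurements.

The results have limits. The bounds lose a factor $b$ when $b$ bits are supplied, so they say nothing about decoders that use more than $r$ bits of each measurement. They do not cover bounded rank. The hard tensors have components of many different sizes, and we do not know whether the same bound holds without noise when all components are comparable. For odd $d$, our matching upper bound needs small factors. Finally, we have not shown that the exponent $2$ in Theorem~\ref{thm:any} is optimal at ranks below $n^{d/2}$.

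\end{document}
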